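# Estimating Convex Loadability Regions at the Optimal Rate via Random Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A convex loadability region can be estimated from inside by optimizing along the facet normals of a polytope and adding the optimal points. This paper analyzes that method for an arbitrary convex body in dimension $d$, accessed by exact linear optimization. The error is the logarithm of the volume ratio. If every facet is queried, the error contracts by a factor $1-1/d$ per round. From a bounded initial error, the resulting bound of $O(d\log(1/\varepsilon))$ rounds is tight in the worst case. The rounds can, however, be prohibitively large. For every $d\ge4$ there is a run that needs $\exp(c\,\varepsilon^{-1/16})$ vertices to reach error $\varepsilon$. Querying one random facet per step removes this defect. From initial error $\Gamma_0$, the expected error after $n\ge(d+\Gamma_0)^3$ steps is at most $-Cd\ln(1-n^{-2/(d-1)})$. On the ball, no polytope with $2n$ vertices improves on this bound by more than an absolute constant factor. The random scheme needs no smoothness and never enumerates facets. The slow examples are general convex bodies and are not claimed to arise from gas networks.

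**Index Terms**—Natural gas system, loadability region, inner polytope sequence, linear optimization oracle, convergence rate

## I. INTRODUCTION

Operators of interconnected gas and power systems need to know which gas load profiles can be delivered. Testing one profile means solving a nonlinear network problem, so an explicit inner estimate of the feasible set is valuable. Wu, Nie, Turitsyn and Blumsack [1] gave conditions under which this loadability region is convex, and estimated it by a monotone sequence of inner polytopes. In each round, their algorithm optimizes along the outer normal of every facet and adds all the solutions.

The efficiency of this algorithm was left unsettled. Equations (17) and (18) of [1] assert an error of order $N^{-2/(d-1)}$ for $N$ vertices in dimension $d$, and infer geometric convergence. The result cited for this concerns best approximating polytopes of smooth bodies, and the algorithm need not produce those. The authors also ask for more scalable update schemes, and suggest choosing simplices at random.

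The method has a long history. In the plane it is the exhaustion of Archimedes, which [2], [3] analyze as the sandwich or chord algorithm. [4] used it to project polyhedra. [5], [6] studied a variant that evaluates all facets but adds only the farthest point, and obtained the optimal order in the number of vertices for fixed $d$. That variant keeps a complete facet list and pays one optimization per facet. The two-sided schemes in [6] save optimizations by maintaining an outer polytope as well.

The geometric benchmark is known. [7] constructed $N$-vertex polytopes with relative volume error $CdN^{-2/(d-1)}$ from a full description of the body. [8], [9] gave lower bounds for the ball with many and with few vertices. [10], [11] obtained corresponding results for approximation by dilation, the latter by sampling both the body and its polar. To our knowledge, no earlier method attains the volume benchmark with an absolute constant from one linear optimization per added point. We also know of no earlier global rate for the all-facet iteration when $d\ge3$.

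This paper makes three contributions, all for convex bodies with exact linear optimization.

1. It proves that the all-facet algorithm always converges geometrically, and determines the worst-case number of rounds up to a constant factor (Theorem 1).
2. It shows that this algorithm can miss the order $N^{-2/(d-1)}$ on a smooth body in dimension three. In every higher dimension it can converge only polylogarithmically in $N$ (Theorem 2).
3. It proves that querying one random facet per step is worst-case optimal in expectation, up to a constant independent of the dimension, after a polynomial number of initial steps (Theorem 3). This is the main result.

Section II fixes the model. Sections III and IV treat the two algorithms. Section V constructs the worst-case examples, and Section VI gives conclusions. The longer proofs are in the appendices.

## II. LOADABILITY REGION AND OPTIMIZATION MODEL

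### A. Loadability Region

A steady state of a gas network satisfies the Weymouth equations

$$\lambda_{ij}(\pi_i^2-\pi_j^2)=\psi_{ij}|\psi_{ij}|,$$

together with mass conservation, pressure limits and compressor limits. Let $d\ge2$ loads vary, and let $K\subset\mathbb R^d$ be the set of profiles that admit a steady state. Only two properties are used.

1. $K$ is a convex body, that is, a compact convex set with nonempty interior. Sufficient conditions for convexity are given in [1].
2. A *call* returns a maximizer over $K$ of a prescribed linear function.

Write $|\cdot|$ for volume and $\|\cdot\|$ for the Euclidean norm. The *error* of a full-dimensional polytope $P\subseteq K$ is

$$\Gamma(P)=\ln(|K|/|P|).$$

It is at least the missing fraction $1-|P|/|K|$, and the two agree to first order. For a sequence $P_0\subseteq P_1\subseteq\cdots$ we write $\Gamma_k=\Gamma(P_k)$.

A starting polytope with $\Gamma_0\le\ln d!$ and at most $2d$ vertices can always be found with $2d$ calls [12]. If $K$ is a down-closed subset of the nonnegative orthant, the axis simplex of [1] also satisfies this bound.

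The letters $c$ and $C$ denote positive absolute constants that may change from line to line. They never depend on $d$ or $K$.

### B. Facet Weights and Gaps

Place the origin at the centroid of the current polytope $P$. Each facet $F$ lies in a hyperplane $u_F\cdot x=1$. Let $v_F$ be the answer to the call with objective $u_F$. Define the *weight*, the *gap* and the *mean gap* by

$$\mu_F=\frac{|\operatorname{conv}(0,F)|}{|P|},\qquad \delta_F=u_F\cdot v_F-1\ge0,\qquad \bar\delta=\sum_F\mu_F\delta_F .$$

The weights sum to one. Adding a point $v$ attaches a pyramid to each facet visible from $v$, so the relative gain in volume is

$$G(v):=\frac{|\operatorname{conv}(P,v)|}{|P|}-1=\sum_F\mu_F\,(u_F\cdot v-1)_+ . \tag{1}$$

The relative volume of the cap of depth $t$ under $F$ is

$$\kappa_F(t)=\frac{|\{x\in P:u_F\cdot x\ge1-t\}|}{|P|}.$$

A halfspace containing the centroid holds at least $1/e$ of the volume [13]. Hence

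$$\kappa_F(1)\ge1/e. \tag{2}$$

## III. QUERYING EVERY FACET

### A. Convergence Analysis

The iteration of [1] is as follows. An answer that does not lie strictly beyond its facet is discarded. The upper bounds below also hold if it is kept.

**Algorithm 1** All-Facet Sequence

```
for k = 0, 1, 2, ... do
    for every facet F of P_k, make one call to obtain v_F
    P_{k+1} := conv(P_k and all v_F with positive gap)
end for
```

**Lemma 1.** Let $P'$ be obtained from $P$ by one round. Then

$$\Gamma(P)\le d\ln(1+\bar\delta),\qquad |P'|\ge(1+\bar\delta)|P|. \tag{3}$$

*Proof of Lemma 1:* For a convex body $L$ with support function $h_L$, the mixed volume is

$$V(P,\dots,P,L)=|P|\sum_F\mu_Fh_L(u_F).$$

It equals $(1+\bar\delta)|P|$ both for $L=K$ and for $L=P'$. Minkowski's inequality $V(P,\dots,P,K)^d\ge|P|^{d-1}|K|$ gives the first claim. Monotonicity of mixed volumes gives $V(P,\dots,P,P')\le|P'|$, which is the second. See [14, Chs. 5 and 7] for these facts. ■

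The first inequality is an error certificate. It shows that $P$ fills at least the fraction $(1+\bar\delta)^{-d}$ of $K$, with no feasibility test on a grid of loads.

**Theorem 1.** (a) For every convex body and every full-dimensional starting polytope inside it, Algorithm 1 satisfies

$$\Gamma_k\le(1-1/d)^k\,\Gamma_0 .$$

(b) For every $d\ge3$ there are $K$ and $P_0$ with $\Gamma_0\le C$ such that, with $m=\lfloor(d-1)/2\rfloor$,

$$\Gamma_k\ge c\,27^{-k/m}\quad\text{for all }k .$$

Part (a) follows from (3), since $\Gamma(P')\le\Gamma(P)-\ln(1+\bar\delta)\le(1-1/d)\Gamma(P)$. Part (b) is proved in Section V-A. Thus, from a bounded initial error, the worst-case number of rounds for a small error $\varepsilon$ is $\Theta(d\log(1/\varepsilon))$.

### B. Size of the Polytopes

Let $N_k$ be the number of vertices of $P_k$. Each new vertex costs at least one call.

**Theorem 2.** (a) For $d=3$, every run of Algorithm 1 satisfies $\Gamma_k\le\Gamma_0(N_0/N_k)^{\log_3(3/2)}$. There are a convex body with $C^\infty$ boundary and a starting polytope for which $\Gamma_k\ge cN_k^{-\log_32}$ for all $k$.

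(b) For every $d\ge4$ there are a convex body and a starting simplex such that, if calls return extreme points,

$$N_k\ge4\,(5/4)^{2^k},\qquad \Gamma_k\ge c\,(\ln N_k)^{-16}\quad\text{for all }k .$$

The proof is in Sections V-B and V-C. In (a), the exponent $\log_32\approx0.63$ falls short of $2/(d-1)=1$. In (b), error $\varepsilon$ requires $\exp(c\,\varepsilon^{-1/16})$ vertices.

## IV. QUERYING ONE RANDOM FACET

### A. Constructing the Sequence

**Algorithm 2** Random-Facet Sequence

```
for k = 0, 1, 2, ... do
    draw x and y independently and uniformly from P_k
    let F be the facet where the ray from x through y leaves P_k
    make one call to obtain v_F
    P_{k+1} := conv(P_k, v_F)
end for
```

Given $x$, the facet $F$ is selected with probability $|\operatorname{conv}(x,F)|/|P_k|$. This is affine in $x$, so its mean is its value at the centroid. Hence **$F$ is selected with probability $\mu_F$**.

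Only the list of points has to be stored. The exit point of the ray is found by a linear program over this list, and the dual solution gives the facet normal. The points $x,y$ can be drawn by hit-and-run [15], after the usual polynomial-time affine rounding of $P_k$. In a run of $n$ steps, total variation error $n^{-4}$ per sample takes $\operatorname{poly}(d,\log n)$ linear programs. It increases the expected final error by at most $2n^{-3}\Gamma_0$, which the bound below absorbs. None of this auxiliary work involves the network model.

### B. Optimal Convergence

Define

$$\Phi(n,d)=d\,\ln\frac1{1-n^{-2/(d-1)}} .$$

For $n\ge2^d$ this has order $d\,n^{-2/(d-1)}$. For $3\le n\le2^d$ it has order $d\ln(2d/\ln n)$.

**Theorem 3.** Let $d\ge2$, let $K\subset\mathbb R^d$ be any convex body, and let $P_0\subseteq K$ be any full-dimensional polytope. For every $n\ge(d+\Gamma_0)^3$, Algorithm 2 satisfies

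$$\mathbb E\,\Gamma_n\le C\,\Phi(n,d).$$

The proof is in Appendix B. It rests on two lemmas. The first turns the gap of a facet into a gain in volume.

**Lemma 2.** For every facet $F$ and every $t>0$,

$$G(v_F)\ge\Big(\frac{\delta_F}{\delta_F+t}\Big)^d\kappa_F(t), \tag{4}$$

$$\delta_F\le d\,(1+11\bar\delta). \tag{5}$$

*Proof of Lemma 2:* The homothety with center $v_F$ and ratio $\delta_F/(\delta_F+t)$ maps the cap of depth $t$ into $\operatorname{conv}(P,v_F)\cap\{u_F\cdot x\ge1\}$. This set misses the interior of $P$, which proves (4).

Put $R=1+\delta_F$ and $H=\{x\in P:u_F\cdot x\ge0\}$. For integers $1\le j\le R/d$, the set $(1-1/d)H+(j/R)v_F$ lies in $\operatorname{conv}(P,v_F)$ and in the slab $j\le u_F\cdot x<j+1$. By (2), each such set has volume at least $|P|/(4e)$. Thus $G(v_F)\ge\lfloor R/d\rfloor/(4e)$. Since $v_F\in K$, formula (1) gives $G(v_F)\le\bar\delta$. Therefore $R\le d(1+4e\bar\delta)$. ■

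An individual cap can be very small. The second lemma says that, on average over the weights, caps are as large as those of a ball, up to a factor $c^d$. This holds even when each facet has its own depth.

**Lemma 3.** Let $P\subset\mathbb R^d$, $d\ge2$, be a full-dimensional polytope with centroid at the origin. For any depths $t_F\in[0,1]$,

$$\sum_F\mu_F\,\kappa_F(t_F)\ \ge\ c^d\Big(\sum_F\mu_Ft_F\Big)^{(d+1)/2}. \tag{6}$$

Lemma 3 is proved in Appendix A.

The next bound shows that Theorem 3 is optimal. It is known in substance [8], [9], and a short proof covering the whole range of $n$ is included.

**Proposition 1.** If $K$ is the unit ball and $n\ge3$, every full-dimensional polytope $Q\subseteq K$ with at most $2n$ vertices has $\Gamma(Q)\ge c\,\Phi(n,d)$.

*Proof of Proposition 1:* Let $\theta$ be uniform on the sphere, and put $M=\max(0,h_Q(\theta))$ and $a=n^{-2/(d-1)}$. Urysohn's inequality $(|Q|/|K|)^{1/d}\le\mathbb E h_Q(\theta)$ [14] gives $\Gamma(Q)\ge-\frac d2\ln\mathbb EM^2$.

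A minor spherical cap with base radius $\sqrt y$ has at most the area of a hemisphere of that radius. Hence $\Pr(1-M^2\le y)\le ny^{(d-1)/2}$ for $0\le y<1$. Integrating over $[0,a]$ gives

$$1-\mathbb EM^2\ge\frac{d-1}{d+1}\,a\ge\max(a/3,\,a^2),$$

where we used $\frac{d-1}{d+1}\ge e^{-2/(d-1)}\ge a$. The ratio $\ln(1-\max(a/3,a^2))/\ln(1-a)$ is bounded below on $(0,1)$ by a positive constant. ■

The exponent $2/(d-1)$ is also optimal among gas networks. A single pipeline with $d$ offtakes has

$$K=\Big\{x\ge0:\ \sum_i(x_i+\dots+x_d)^2/\lambda_i\le\pi_{\max}^2-\pi_{\min}^2\Big\}.$$

Its boundary contains an open piece of an ellipsoid. It therefore has $2n$ disjoint caps with volumes of order $n^{-(d+1)/(d-1)}$, with constants depending on $K$. An inner polytope with $n$ vertices misses at least $n$ of them.

## V. WORST-CASE EXAMPLES FOR THE ALL-FACET SEQUENCE

### A. Many Rounds

*Proof of Theorem 1(b):* The body is assembled from many copies of two planar sets. The facets created in one kind of copy spend their calls on the other kind, so no copy can run ahead.

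Let $x_j=(-1/3)^j$ and

$$A_j=\operatorname{conv}\{(x_l,-x_l^2):0\le l\le j\},\qquad A=\overline{\textstyle\bigcup_jA_j}.$$

Let $B_j$ and $B$ be their images under $x\mapsto-x$. We call $j$ the *level*. Fix $2\ge\sigma_1>\dots>\sigma_m\ge1$. Let $K_1,\dots,K_{d-1}$ be the sets $\sigma_iA$ and $\sigma_iB$, together with $\{0\}$ if $d$ is even. Define the $d$-dimensional Cayley body

$$K=\Big\{(\eta,p):\ \eta\ge0,\ \sum_s\eta_s=1,\ p\in\sum_s\eta_sK_s\Big\}.$$

Define $P_0$ in the same way from $A_2$ and $B_2$.

Suppose the current polytope is built in this way from polygons $Q_s\subseteq K_s$. Facets of the form $\eta_s\ge0$ have zero gap. The remaining facets are

$$w\cdot p\le\sum_s\eta_sh_{Q_s}(w),$$

where $w$ is an edge normal of some $Q_s$. The corresponding call selects the copy with the largest *excess* $h_{K_s}(w)-h_{Q_s}(w)$ and returns its support point.

An upper edge whose endpoint abscissae have midpoint $z$ has normal $(2z,1)$. On the parabola this functional equals $z^2-(x-z)^2$, so it selects the abscissa nearest to $z$.

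Say that the run is in state $(j,i)$, with $j\ge2$ and $0\le i<m$, if the first $i$ copies of each kind have level $j+1$ and the others have level $j$. The edges of the copies of $A$ are of four types.

1. The bottom edge $x_0x_1$. Its normal selects an extreme abscissa in every copy, so all excesses vanish.
2. The edges $x_{l-1}x_{l+1}$ with $1\le l\le j$. Here $z=-\frac53x_l$. The nearest abscissae are the two endpoints in $A$, and $-x_l$ in $B$. All excesses vanish.
3. The edge $x_{j-1}x_j$. Here $z=-x_j$, which every copy of $B$ already contains. In $A$ the nearest abscissa is $x_{j+1}$. The call raises $\sigma_{i+1}A$ to level $j+1$.
4. The edge $x_jx_{j+1}$, present if $i\ge1$. Here $z=-x_{j+1}$. Before scaling, the excess is $\frac{32}9z^2$ in each copy of $A$ and $16z^2$ in each copy of $B$ of level $j$. It is zero in the other copies. Since $16>2\cdot\frac{32}9$, the call raises $\sigma_{i+1}B$ to level $j+1$.

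The edges of the copies of $B$ behave symmetrically. One round therefore leads from $(j,i)$ to $(j,i+1)$, where $(j,m)$ means $(j+1,0)$. After $k$ rounds, all levels are at most $J=2+\lceil k/m\rceil$.

For fixed $\eta$, the slice of $K$ has the form $\alpha A+\beta B$, with area $(\alpha^2+\beta^2)|A|+2\alpha\beta V(A,B)$. This area and that of the slice of $P_0$ are both of order $\alpha^2+\beta^2$, so $\Gamma_0\le C$. By monotonicity of the mixed area, the slice of $P_k$ misses at least

$$(\alpha^2+\beta^2)\,|A\setminus A_J|\ge c\,(\alpha^2+\beta^2)\,27^{-J}.$$

The last bound counts the triangle with abscissae $x_{J-1},x_J,x_{J+1}$. Integrating over $\eta$ proves the claim. ■

### B. Three Dimensions

*Proof of Theorem 2(a):* A 3-polytope with $N$ vertices has at most $2N-4$ facets. Thus $N_k\le3^kN_0$, and Theorem 1(a) gives the upper bound.

For the lower bound, let $K=\{(x,z)\in\mathbb R^2\times\mathbb R:\|x\|^2\le\phi(z)\}$. Here $\phi$ is smooth and concave, equals $z$ for $z\le10^4$, and tends to $-\infty$ as $z\to\infty$. Call $(x,\|x\|^2)$ the *lift* of $x$. Take the two discs of radius $10$ centered at $(\pm20,0)$. Let $P_0$ be the hull of the lifts of a unit square lattice in the first disc and a unit triangular lattice in the second.

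Fix either disc, and let $\Lambda_0$ be its lattice. Let $\Lambda_{k+1}$ consist of $\Lambda_k$ and its Voronoi vertices. This is a lattice of the same shape, with twice the density in the square case and three times the density in the triangular case. Let $\rho_k$ be the covering radius of $\Lambda_k$, and put $r_k=10-\sum_{l<k}\rho_l>7$.

We claim that, over the concentric disc of radius $r_k$, the vertices of $P_k$ on the paraboloid are exactly the lifts of $\Lambda_k$. Assume this for $k$, and take $y$ within radius $r_{k+1}$. The lift of $y$ is returned precisely for the normal $(2y,-1)$. This functional equals $\|y\|^2-\|x-y\|^2$ on the paraboloid, and is below $-1000$ on the rest of $\partial K$. It therefore exposes the lifts of the lattice points nearest to $y$. These span a facet exactly when $y$ is a Voronoi vertex, which proves the claim for $k+1$.

The second disc gives $N_k\ge c3^k$. Over each lattice square in the central part of the first disc, the facet lies at mean height $2^{-k}/3$ above the paraboloid. Hence $\Gamma_k\ge c2^{-k}\ge cN_k^{-\log_32}$. ■

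### C. Four or More Dimensions

*Proof of Theorem 2(b):* Let $d=4$, $\gamma(t)=(t,t^2,t^3,t^4)$ and $K=\operatorname{conv}\gamma([0,1])$. Start from the parameters $0,\frac14,\frac12,\frac34,1$. All vertices lie on the curve, and every point added from the curve remains a vertex.

A facet inequality restricts on the curve to $q(t)\le0$, where $q$ is a quartic whose four distinct roots $a_1,\dots,a_4$ are current parameters. A new parameter $t$ is an interior maximizer of $q$ with $q(t)>0$. Thus

$$\sum_{i=1}^4\frac1{t-a_i}=0. \tag{7}$$

*The vertices multiply.* The current parameters divide $[0,1]$ into intervals. Any two intervals $(a,b)$ and $(a',b')$ without a common endpoint define a facet, with

$$q(t)=-(t-a)(t-b)(t-a')(t-b').$$

Its answer $t$ lies in one of the two intervals, say $(a,b)$. Then $t$ determines $(a,b)$, and by (7) it determines $1/(t-a')+1/(t-b')$. This quantity is positive for intervals to the left of $t$, negative for intervals to the right, and strictly monotone on each side. So $t$ also determines $(a',b')$. Distinct pairs therefore give distinct vertices, and

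$$N_{k+1}\ge N_k+\binom{N_k-2}2\ge N_k^2/4 .$$

Since $N_0=5$, we obtain $N_k\ge4(5/4)^{2^k}$.

*The error decays slowly.* Let $\ell_k$ be the smallest positive parameter. If a new parameter satisfies $t<\ell_k$, then (7) forces one root to be $0$ and gives $1/t\le3/(\ell_k-t)$. Hence $\ell_{k+1}\ge\ell_k/4$, and $\ell_k\ge4^{-k-1}$.

The function $\ell_kx_1-x_2$ is nonpositive on $P_k$, is at least $-1$ on $K$, and equals $\ell_k^2/4$ at $\gamma(\ell_k/2)$. The homothetic copy of $K$ with this center and ratio $\ell_k^2/8$ therefore misses $P_k$. Consequently

$$\Gamma_k\ge(\ell_k^2/8)^4\ge c\,2^{-16k}\ge c\,(\ln N_k)^{-16}.$$

For $d>4$, take iterated pyramids over $K$ and $P_0$ with the same $d-4$ apexes. Facets containing the base have zero gap. Every other facet contains all the apexes and acts as a facet of the base. The run and the volume ratios are unchanged. ■

## VI. CONCLUSION

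For a convex region, optimizing along all facet normals always converges geometrically, and the mean gap certifies the error. The number of vertices can nevertheless grow doubly exponentially in the number of rounds. Selecting one facet by a random ray gives the best possible worst-case volume error up to an absolute constant, with one call per step and no facet enumeration.

The constants have not been optimized, and no numerical performance is claimed. By Proposition 1, a small error still requires exponentially many vertices in the worst case. It remains open whether the growth in Theorem 2(b) occurs on the loadability region of a gas network started from the axis simplex.

## REFERENCES

[1] D. Wu, T. Nie, K. Turitsyn, and S. Blumsack, "Estimating loadability region of natural gas system via monotone inner polytope sequence," *IEEE Trans. Control Netw. Syst.*, 2020.

[2] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.

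[3] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, "How good is the chord algorithm?" *SIAM J. Comput.*, vol. 45, 2016.

[4] C. Lassez and J.-L. Lassez, "Quantifier elimination for conjunctions of linear constraints via a convex hull algorithm," in *Symbolic and Numerical Computation for Artificial Intelligence*. Academic Press, 1992.

[5] G. K. Kamenev, "A class of adaptive algorithms for approximating convex bodies by polyhedra," *Comput. Math. Math. Phys.*, vol. 32, 1992.

[6] A. V. Lotov, V. A. Bushenkov, and G. K. Kamenev, *Interactive Decision Maps*. Kluwer, 2004.

[7] Y. Gordon, M. Meyer, and S. Reisner, "Constructing a polytope to approximate a convex body," *Geom. Dedicata*, vol. 57, 1995.

[8] Y. Gordon, S. Reisner, and C. Schütt, "Umbrellas and polytopal approximation of the Euclidean ball," *J. Approx. Theory*, vol. 90, 1997.

[9] I. Bárány and Z. Füredi, "Approximation of the sphere by polytopes having few vertices," *Proc. Amer. Math. Soc.*, vol. 102, 1988.

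[10] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *Amer. J. Math.*, vol. 142, 2020.

[11] S. Arya, G. D. da Fonseca, and D. M. Mount, "Economical convex coverings and applications," *SIAM J. Comput.*, vol. 53, 2024.

[12] U. Betke and M. Henk, "Approximating the volume of convex bodies," *Discrete Comput. Geom.*, vol. 10, 1993.

[13] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[15] L. Lovász and S. Vempala, "Hit-and-run from a corner," *SIAM J. Comput.*, vol. 35, 2006.

[16] V. D. Milman and A. Pajor, "Entropy and asymptotic geometry of non-symmetric convex bodies," *Adv. Math.*, vol. 152, 2000.

[17] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

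## APPENDIX A
## PROOF OF THE CAP INEQUALITY

*Proof of Lemma 3:* Put $\bar t=\sum_F\mu_Ft_F$ and $H=\sum_F\mu_F\kappa_F(t_F)$. We may assume $\bar t>0$. Both quantities are invariant under invertible linear maps. Extend the weights to the cone measure on $\partial P$,

$$\mu(\Omega)=|\{sx:x\in\Omega,\ 0\le s\le1\}|\,/\,|P|.$$

Almost every $x\in\partial P$ lies in a unique facet $F$, and we then write $u_x=u_F$.

**Case $d\ge4$.** We use Milman's ellipsoid theorem in the form of [16]. A convex body with centroid at the origin has a linear image such that both it and its polar are covered by $C^d$ unit balls. Put $P$ in this position. The use of the points $x+u_x$ below follows [17] and, for a body together with its polar, [10].

For $x,y\in\partial P$ let

$$D(x,y)=(1-u_x\cdot y)+(1-u_y\cdot x).$$

Both terms are nonnegative. Put $w_x=x+u_x\in P+P^\circ$. The inequality $\|p+q\|^2\ge4p\cdot q$ gives, for $r,r'\in[1,2]$,

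$$\|rw_x-r'w_y\|^2\ge4(rx-r'y)\cdot(ru_x-r'u_y)=4(r-r')^2+4rr'D(x,y). \tag{8}$$

Fix $0<t\le1$. Choose a maximal set of $M$ points $w_x$ with mutual distances at least $\sqrt t/2$. Multiply them by each number $r=1+j\sqrt t/4$ in $[1,2]$, with $j$ an integer. By (8), this gives at least $4M/\sqrt t$ points, again with mutual distances at least $\sqrt t/2$. They lie in $2(P+P^\circ)$, which is covered by $C^d$ balls of radius $4$. Each ball holds at most $(17/\sqrt t)^d$ of them. Hence

$$M\le C^dt^{-(d-1)/2}.$$

Assign each $w_x$ to a chosen point within distance $\sqrt t/2$. This partitions $\partial P$, up to a null set, into $M$ cells. By (8) with $r=r'=1$, any two points of a cell satisfy $D(x,y)\le t/4$.

Let $x\in F$ lie in the cell $\Omega$. All points $sy$ with $y\in\Omega$ and $1-t/2\le s\le1$ belong to the cap of depth $t$ under $F$. Therefore

$$\kappa_F(t)\ge\big(1-(1-t/2)^d\big)\mu(\Omega)\ge t\mu(\Omega)/2 .$$

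Integrating the reciprocal over each cell yields

$$\sum_F\frac{\mu_F}{\kappa_F(t)}\le\frac{2M}t\le C^dt^{-(d+1)/2}. \tag{9}$$

Now let $\tau_j=2^j\bar t/2$, for those $j\ge0$ with $\tau_j\le1$. Let $m_j$ be the total weight of the facets with $\tau_j\le t_F<2\tau_j$. Facets with $t_F<\bar t/2$ contribute at most $\bar t/2$ to $\bar t$, so $\sum_jm_j\tau_j\ge\bar t/4$. The Cauchy–Schwarz inequality, the monotonicity of $\kappa_F$ and (9) give

$$m_j^2\le H\,C^d\tau_j^{-(d+1)/2}.$$

Consequently

$$\frac{\bar t}4\le(C^dH)^{1/2}\sum_j\tau_j^{-(d-3)/4}\le7\,(C^dH)^{1/2}(\bar t/2)^{-(d-3)/4},$$

where $d\ge4$ bounds the geometric series. Squaring proves (6).

**Case $d\in\{2,3\}$.** Here constants may depend on $d$. Since the origin is the centroid, $-P\subseteq dP$. John's theorem applied to $P\cap(-P)$ lets us assume that $P$ contains the unit ball and lies in the concentric ball of radius $6$. The gauge $\Psi(x)=\max_Fu_F\cdot x$ is then convex and 1-Lipschitz. For $r>0$ put

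$$S_r(x)=\sum_{i=1}^d\big[\Psi(x+re_i)+\Psi(x-re_i)-2\Psi(x)\big].$$

Each term is nonnegative. Along a line parallel to $e_i$, the integral of the $i$-th term is $r^2$ times the total increase of the slope of $\Psi$, and hence at most $2r^2$. Thus $\int_PS_r\,dx\le Cr^2$.

For $0<s\le1$, homogeneity and convexity in $r$ give $S_r(sx)=sS_{r/s}(x)\ge S_r(x)$. It follows that

$$\int_{\partial P}S_r\,d\mu\le\frac1{|P|}\int_PS_r\,dx\le Cr^2. \tag{10}$$

Let $x\in F$. The function $z\mapsto\Psi(x+z)-1-u_F\cdot z$ is convex and nonnegative, and is at most $S_r(x)$ at the points $\pm re_i$. It is therefore at most $S_r(x)$ for $\|z\|\le r/2$.

If $S_r(x)\le t_F/4$, the cap of depth $t_F$ consequently contains all points

$$s(x+z),\qquad z\perp u_F,\quad\|z\|\le r/2,\quad1-t_F/2\le s\le1-t_F/4 .$$

Since $\|u_F\|\le1$, these fill a volume of at least $c\,t_Fr^{d-1}$. Hence, for every $x\in F$,

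$$\kappa_F(t_F)\ge c\,r^{d-1}\big(t_F-4S_r(x)\big),$$

the right side being negative when $S_r(x)>t_F/4$. Integrating and using (10) gives $H\ge cr^{d-1}(\bar t-Cr^2)$. The choice $r^2=\bar t/(2C)$ proves (6). ■

## APPENDIX B
## PROOF OF THE OPTIMAL RATE

**Lemma 4.** Let the current polytope have error $\Gamma$, and let $X$ be the decrease of the error in one step of Algorithm 2. Then

$$\mathbb EX\ge c^d\min(1,\Gamma/d)^{(d+1)/2}. \tag{11}$$

If $\Gamma\ge d\ln3$, then also

$$\mathbb EX\ge\frac cd\exp\big(-3d\,e^{-\Gamma/d}\big). \tag{12}$$

*Proof of Lemma 4:* We have $\mathbb EX=\sum_F\mu_F\ln(1+G(v_F))$, and $\ln(1+g)\ge g/2$ for $0\le g\le1$. By Lemma 1,

$$\bar\delta\ge e^{\Gamma/d}-1\ge\Gamma/d .$$

Suppose $\bar\delta\ge2$. By (5), all gaps are at most $12d\bar\delta$. The facets with $\delta_F\ge\bar\delta/2$ therefore have total weight at least $1/(24d)$. For each of them, (2) and (4) with $t=1$ give $G(v_F)\ge e^{-1-2d/\bar\delta}$. Thus

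$$\mathbb EX\ge\frac cd\,e^{-2d/\bar\delta}\ge\frac cd\,e^{-d},$$

which proves (11) in this case. If $\Gamma\ge d\ln3$, then $\bar\delta\ge\frac23e^{\Gamma/d}\ge2$, and (12) follows too.

Suppose $\bar\delta<2$. By (5), all gaps are at most $23d$. Put $t_F=\min(\delta_F,1)$. By (4),

$$\mathbb EX\ge2^{-d-1}\sum_F\mu_F\kappa_F(t_F).$$

If $\sum_F\mu_Ft_F\ge\bar\delta/2$, Lemma 3 gives (11). Otherwise the facets with $\delta_F>1$ have total weight at least $\bar\delta/(46d)$. Then (2) gives $\mathbb EX\ge c^d\bar\delta$, which again implies (11). ■

*Proof of Theorem 3:* Assume $\Gamma_0>0$. Put

$$a=n^{-2/(d-1)},\qquad n_1=\lceil n/2\rceil,\qquad L=d\ln\max(3,\,12d/\ln n).$$

Note that $\Phi(n,d)\ge da\ge n^{-2}$.

*Step 1: reaching error $L$.* Whenever $\Gamma_k>L$, inequality (12) shows that the conditional mean of the next decrease $X$ is at least $\zeta:=c/(dn^{1/4})$. Both $X$ and $s=\Gamma_k-L$ lie in $[0,\Gamma_0]$, so $\min(X,s)\ge Xs/\Gamma_0$. Therefore

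$$\mathbb E\big[(\Gamma_{k+1}-L)_+\mid P_k\big]\le e^{-\zeta/\Gamma_0}(\Gamma_k-L)_+ .$$

This also holds when $\Gamma_k\le L$, since the error never increases. The hypothesis on $n$ gives $\Gamma_0\le n^{1/3}$ and $d\Gamma_0\le n^{2/3}$. Hence

$$\mathbb E(\Gamma_{n_1}-L)_+\le n^{1/3}\exp(-cn^{1/12})\le Cn^{-2}. \tag{13}$$

*Step 2: the range $\ln n\le4d$.* Write $a=e^{-\xi}$, so that $0<\xi\le4(\ln n)/d\le16$. Then

$$L\le d\ln(48/\xi)\le Cd\ln\frac1{1-e^{-\xi}}=C\,\Phi(n,d).$$

The second inequality holds because the ratio of the two logarithms is continuous on $(0,16]$ and tends to $1$ at $0$. Together with (13), this proves the theorem in this range.

*Step 3: the range $\ln n>4d$.* Here $L=d\ln3$. Let $\mathcal A$ be the event $\Gamma_{n_1}\le2d$. Outside $\mathcal A$ we have $\Gamma_n\le\Gamma_{n_1}\le3(\Gamma_{n_1}-L)$. By (13), the complement of $\mathcal A$ contributes at most $Cn^{-2}$ to $\mathbb E\Gamma_n$.

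For $k\ge n_1$, put $Y_k=\mathbf 1_{\mathcal A}\Gamma_k/(2d)\in[0,1]$ and $y_k=\mathbb EY_k$, and let $\beta=(d-1)/2$. Inequality (11) and Jensen's inequality give

$$y_{k+1}\le y_k-c^d\,\mathbb EY_k^{1+\beta}\le y_k\big(1-c^dy_k^\beta\big).$$

We may assume $y_n>0$. Since $(1-s)^{-\beta}\ge1+\beta s$ on $[0,1)$, we obtain $y_{k+1}^{-\beta}\ge y_k^{-\beta}+\beta c^d$. Summing over the last $\lfloor n/2\rfloor$ steps yields

$$y_n\le\big(\beta c^d\lfloor n/2\rfloor\big)^{-1/\beta}\le Ca .$$

The last constant is absolute because $\beta\ge1/2$ and $d/\beta\le4$. Therefore

$$\mathbb E\Gamma_n\le2d\,y_n+Cn^{-2}\le C\,\Phi(n,d). \qquad ■$$
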